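\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bfm}{\mathbf{m}}

\title{Renegotiation-Proof Cheap Talk on Many Issues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Kivinen and Kuzmics show that, in repeated cheap talk, renegotiation keeps the Receiver some distance below his first-best payoff. We ask how large this loss must be when each period brings $n$ independent copies of a decision problem that satisfies their assumptions. The loss is proportional to $n$ if no transfers could implement the Receiver's optimal decisions, and is $O(\sqrt n)$ otherwise. In the second case, under a regularity condition, we prove an asymptotic lower bound that holds for all discount factors. Its constant is determined by the least variance of implementing transfers. Under a further strictness condition, patient players who observe each other's stage game strategies attain this bound. In the quadratic Crawford--Sobel model, the total loss on all $n$ issues converges to about $0.2215$ times the variance of a single state, for every constant positive bias and every full support prior. With quartic losses the total loss converges to zero.
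\end{abstract}

\section{Introduction}

A decision-maker who depends on a biased expert can threaten to stop listening if he is misled. The threat hurts both parties, so they would like to drop it as soon as it is due. \citet{kk} show that this has a cost. In their repeated cheap talk game, every weakly renegotiation-proof (WRP) equilibrium leaves the Receiver at least some amount $\eta>0$ below his first-best payoff, whatever the discount factor. They need only that he has a unique and distinct optimal action in each state and that there is some conflict of interest.

Their proof is a compactness argument, and it says nothing about the size of $\eta$. They compute the loss in three one-dimensional examples, where it can be a substantial part of the value of the expert's information. But a minister usually consults an official about many matters at one meeting, and a budget office reviews many projects in one round. Does the expert collect a rent on each of them?

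We study a stage game made of $n$ independent copies of an arbitrary cheap talk game, which we call an \emph{issue}. Payoffs are added across issues. The theorem of \citet{kk} applies for every $n$, and we write $\eta_n$ for the best constant in it. Thus $\eta_n$ is the Receiver's smallest total loss per period in a WRP equilibrium. The value of the Sender's information grows in proportion to $n$, and so does her gain from deceiving a trusting Receiver.

Our first result (Theorem \ref{thm:dichotomy}) says when the loss grows in proportion to $n$ as well. This happens if and only if the Receiver's optimal decisions could \emph{not} be implemented with monetary transfers. If they could, then $\eta_n=O(\sqrt n)$, although the game has no money in it.

Our main result (Theorem \ref{thm:main}) gives the rate and the constant in the second case. Suppose that changing the Sender's payoff on one issue by a small amount $t$ costs the Receiver about $k_+t^p$ if $t>0$ and $k_-|t|^p$ if $t<0$. Let $\nu$ be the least standard deviation of transfers that implement his optimal decisions, and let $Z$ be standard normal. Under a regularity condition and a strictness condition,
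\[
\eta_n\sim k_+(\zeta\nu)^p\,n^{1-p/2},
\qquad\text{where}\qquad
k_+\zeta^p=k_-\E(Z-\zeta)_+^p .
\]
The lower bound does not need strictness. It holds for all discount factors and for all ways of linking the issues. The matching equilibria are Pareto efficient. They require patient players and, as in the main model of \citet{kk}, observable stage game strategies.

We apply the formula to three classes of games. In finite games with implementing transfers, the loss is of order $\sqrt n$. In the quadratic model of \citet{cs} with a constant bias, it converges to about $0.2215\,V$, where $V$ is the variance of one state. The whole cost of renegotiation on a long agenda is then less than a quarter of the cost of deciding \emph{one} issue without advice. When the bias varies with the state, a Sender who is more biased in every state can be strictly better for the Receiver. Finally, if the Receiver's loss function is $|a-\theta|^p$ with $p>2$, even his total loss can tend to zero.

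The rest of this section discusses earlier work. Section \ref{sec:model} sets up the model, and Section \ref{sec:results} states the two theorems. Section \ref{sec:applications} contains the applications. Section \ref{sec:discussion} considers commitment, monitoring, and correlated issues, and Section \ref{sec:conclusion} concludes. The proofs are in the Appendix.

\subsection{Related literature}

The closest paper is \citet{kk}, whose model and assumptions we keep. Weak renegotiation-proofness and its description by stage game punishments are due to \citet{fm}. Our Lemma \ref{lem:reduction} is a version of that description, combined with the observation of \citet[Lemma 5]{kk} that the Sender may be taken to be truthful while she is punished. We know of no earlier result on how the loss from renegotiation depends on the number of issues.

That many independent decisions can substitute for money is the idea of \citet{js}. \citet{mmy} and \citet{bk} connect such linking to implementation with transfers, and hence to the cyclical monotonicity condition of \citet{rochet}. \citet{bk} also bound the error of quota mechanisms for finitely many decisions. Lies that preserve the distribution of reports are central to dynamic cheap talk in \citet{rsv}. Theorem \ref{thm:dichotomy} carries these ideas over to renegotiation. There is a difference: in our game every lie is eventually seen, so truth-telling need not be optimal within a period. Renegotiation limits what the Sender \emph{could} earn by lying during her own punishment.

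\citet{frankel} studies the delegation of many decisions under commitment. He shows that a cap on a weighted average of actions can be exactly optimal with constant biases, and that caps approach the first best more generally. The punishment in Theorem \ref{thm:main} is a cap of a similar kind. \citet{ch} obtain informative one-shot cheap talk from rankings of issues, and \citet{bj} relate convergence rates in allocation without money to smoothness. The contribution of Theorem \ref{thm:main} is the exact constant under renegotiation, with a lower bound against all punishments. The lower bound uses Le Cam's method of local alternatives \citep[see][]{vdv}. It leads to a Gaussian problem whose solution parallels that of the example with state-independent Sender preferences in \citet[Section 4.3]{kk}.

\section{Model}\label{sec:model}

\subsection{The Stage Game}

There are two players, the Sender (she) and the Receiver (he). An issue consists of compact metric spaces $\Theta$ of states and $A$ of actions, a full support prior $\mu_0$ on $\Theta$, and continuous utilities $u_S,u_R:A\times\Theta\to\R$. We maintain the two assumptions of \citet{kk}. The second is stated in a form that is equivalent to theirs, given continuity and full support.

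\begin{assumption}\label{ass:unique}
In each state $\theta$ the Receiver has a unique optimal action $a^*(\theta)$, and $a^*$ is one-to-one.
\end{assumption}

\begin{assumption}\label{ass:conflict}
There are $\theta,m\in\Theta$ with $u_S(a^*(m),\theta)>u_S(a^*(\theta),\theta)$.
\end{assumption}

The function $a^*$ is continuous by the maximum theorem. We measure payoffs relative to it:
\begin{align*}
r(a,\theta)&=u_R(a^*(\theta),\theta)-u_R(a,\theta),\\
s(a,\theta)&=u_S(a,\theta)-u_S(a^*(\theta),\theta),\\
g(\theta,m)&=s(a^*(m),\theta).
\end{align*}
We call $r\ge0$ the Receiver's \emph{loss} and $s$ the Sender's \emph{favor}. The number $g(\theta,m)$ is her gain from reporting $m$ in state $\theta$ and being believed. We extend $r$ and $s$ to lotteries over $A$ by taking expectations, and we write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$.

In the $n$-issue game, the Sender observes $\bt=(\theta_1,\dots,\theta_n)$, drawn from $\mu_0^n$, and sends a message $\bfm\in\Theta^n$. The Receiver then chooses an element of $A^n$. Each player's payoff is the sum over the issues. Behavioral strategies are measurable maps $\sigma:\Theta^n\to\Delta(\Theta^n)$ and $\rho:\Theta^n\to\Delta(A^n)$. We call $\rho$ a \emph{rule} and write $\rho_i$ for its $i$th marginal. Define
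\begin{gather*}
R_\rho(\bt)=\sum_i r(\rho_i(\bt),\theta_i),\qquad
Y_\rho(\bt)=\sum_i s(\rho_i(\bt),\theta_i),\\
U_\rho(\bt)=\sup_{\bfm}\sum_i s(\rho_i(\bfm),\theta_i).
\end{gather*}
The first two are the total loss and favor under truth-telling. The third is a supremum of equicontinuous functions of $\bt$. It is therefore continuous, and $\E U_\rho$ is the supremum of the Sender's expected favor over all her strategies against $\rho$.

\subsection{Favors and Transfers}

The cost of giving the Sender an expected favor $t$ on one issue is
\[
K(t)=\min\Big\{\int r\,d\xi\ :\ \xi\in\Delta(A\times\Theta)\text{ has marginal }\mu_0,\ \int s\,d\xi=t\Big\}.
\]
The distributions with marginal $\mu_0$ form a convex and weakly compact set. Hence $K$ is defined on a compact interval $[\underline t,\bar t]$, where it is convex and continuous. By Assumption \ref{ass:unique} it vanishes only at $0$, and by Assumption \ref{ass:conflict} we have $\bar t>0$. In particular, $K$ is strictly increasing on $[0,\bar t]$.

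Averaging over issues shows that a feasible pair $(x,e)$ of total favor and total loss satisfies $e\ge nK(x/n)$. The pairs with equality and $x\ge0$ are feasible and Pareto efficient.

\begin{definition}
A \emph{transfer scheme} is a function $T:\Theta\to\R$ with
\begin{equation}\label{eq:transfer}
T(m)-T(\theta)\ge g(\theta,m)\qquad\text{for all }\theta,m\in\Theta.
\end{equation}
If one exists, we call $a^*$ \emph{implementable}, and we let $\nu$ be the infimum of the standard deviation $\sd T(\theta)$ over all transfer schemes.
\end{definition}

Condition \eqref{eq:transfer} says that the Sender would be truthful if she were believed and had to pay $T(m)$ for report $m$. It implies
\begin{equation}\label{eq:sandwich}
g(\theta,m)\le T(m)-T(\theta)\le-g(m,\theta),
\end{equation}
so every transfer scheme is continuous. We use the following result of \citet{rochet}. For any real function $g$ that vanishes on the diagonal, \eqref{eq:transfer} has a solution if and only if $\sum_j g(\theta^j,\theta^{j+1})\le0$ along every finite cycle of states.

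\subsection{Weak Renegotiation-Proof Equilibrium}

The $n$-issue game is repeated forever, with new independent states in each period and a common discount factor $\delta\in(0,1)$. Payoffs are discounted averages. As in \citet{kk}, the Sender's strategy $\sigma$ and the composition $\rho\circ\sigma$ become public at the end of each period. A subgame perfect equilibrium is WRP if none of its continuation equilibria is strictly better for both players than another one.

Let $\eta_n$ be the infimum of the Receiver's loss over all $\delta\in(0,1)$ and all WRP equilibria. Theorem 1 of \citet{kk} says that $\eta_n>0$. We study $\eta_n$ through the static problem
\[
\hat\eta_n=\inf_\rho\ \max\Big\{\E R_\rho,\ nK\big((\E U_\rho)_+/n\big)\Big\}.
\]
Here $\rho$ is the rule used to punish the Sender. The first term appears because the Receiver must not prefer to forgive her. The second appears because she must be given at least $\E U_\rho$ on the path of play.

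\begin{lemma}\label{lem:reduction}
For every $n$ we have $\eta_n\ge\hat\eta_n$. There is a $c_0>0$, independent of $n$, such that every $e\in(\hat\eta_n,c_0n)$ is the Receiver's loss in a Pareto efficient WRP equilibrium for all $\delta$ close enough to one. In particular, $\eta_n=\hat\eta_n$ whenever $\hat\eta_n<c_0n$.
\end{lemma}

\section{Main Results}\label{sec:results}

The first theorem needs only Assumptions \ref{ass:unique} and \ref{ass:conflict}.

\begin{theorem}\label{thm:dichotomy}
There are constants $c,C>0$, depending only on the issue, such that the following hold for all $n$.
\begin{enumerate}
\item[(i)] If $a^*$ is not implementable, then $cn\le\eta_n\le Cn$.
\item[(ii)] If $a^*$ is implementable, then $\eta_n\le C\sqrt n$.
\end{enumerate}
\end{theorem}

To say more in case (ii), we need to know what small distortions of the Receiver's decisions cost him. Say that the Sender has \emph{the same preferences} in states $\theta$ and $m$ if $u_S(\cdot,\theta)-u_S(\cdot,m)$ is constant.

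\begin{definition}\label{def:regular}
The issue is \emph{regular of order} $p\ge1$ if the following hold.
\begin{enumerate}
\item[(R1)] We have $\underline t<0$, and $K(t)/|t|^p$ has limits $k_+,k_-\in(0,\infty)$ as $t\downarrow0$ and $t\uparrow0$, respectively.
\item[(R2)] There is a constant $C_0$ with $|s(a,\theta)|\le C_0\,r(a,\theta)^{1/p}$ for all $a,\theta$.
\item[(R3)] There is a continuous function $\omega\ge0$ on $\Theta^2$, equal to zero whenever the Sender has the same preferences in the two states, such that for all $a,\theta,m$,
\[
|s(a,\theta)-g(\theta,m)-s(a,m)|\le\omega(\theta,m)\,r(a,m)^{1/p}.
\]
\end{enumerate}
\end{definition}

The left side in (R3) compares what a move from $a^*(m)$ to $a$ is worth to the Sender in states $\theta$ and $m$. By Jensen's inequality, (R2) and (R3) extend to lotteries.

\begin{definition}
A transfer scheme is \emph{strict} if \eqref{eq:transfer} holds with equality only when the Sender has the same preferences in $\theta$ and $m$. If one exists, $a^*$ is \emph{strictly implementable}.
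\end{definition}

For example, if $u_S$ does not depend on the state, then $T(\theta)=u_S(a^*(\theta))$ is a strict scheme. Section \ref{sec:applications} verifies both definitions in standard models.

\begin{theorem}\label{thm:main}
Suppose that the issue is regular of order $p$ and that $a^*$ is implementable. Let $Z$ be standard normal, and let $\zeta$ be the unique positive solution of
\begin{equation}\label{eq:zeta}
k_+\zeta^p=k_-\E(Z-\zeta)_+^p .
\end{equation}
Then $\nu>0$ and
\[
\liminf_{n\to\infty}\ n^{p/2-1}\eta_n\ \ge\ k_+(\zeta\nu)^p .
\]
If $a^*$ is strictly implementable, then $n^{p/2-1}\eta_n\to k_+(\zeta\nu)^p$, and for each large $n$ the loss $\eta_n$ is approached by Pareto efficient WRP equilibria as $\delta\to1$.
\end{theorem}

When $k_+=k_-$, we write $\zeta_p$ for the solution of \eqref{eq:zeta}. Numerically, $\zeta_1\approx0.276$ and $\zeta_2^2\approx0.2215$.

Here is the idea of the construction. Take a transfer scheme with mean zero and standard deviation close to $\nu$. While the Sender is being punished, the Receiver charges her $T(m_i)$ points for each report and gives her an allowance of $x\sqrt n$ points. He collects any excess by distorting his decisions slightly against her. This holds her expected favor down to $x\sqrt n$, and it costs him about $k_-\E(\nu Z-x)_+^p\,n^{1-p/2}$. Granting the same favor on the path of play costs him about $k_+x^pn^{1-p/2}$. The two costs are equal at $x=\zeta\nu$.

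For the lower bound we must exclude every other punishment, including ones that bear no resemblance to a point system. Suppose that the Sender lies on about $\sqrt n$ randomly chosen issues. Her messages then cannot be reliably told apart from truthful ones at the time of the decision. A duality argument finds lies that gain her almost $\nu\sqrt n$ for each standard deviation by which they shift the most informative statistic of her message. In the limit, these lies force any punishment to be at least as costly as the allowance.

\section{Applications}\label{sec:applications}

\subsection{Finite Games}

\begin{proposition}\label{prop:finite}
Let $\Theta$ and $A$ be finite, and let $a^*$ be implementable. Then the issue is regular of order $1$, with
\[
k_+=\min_{s(a,\theta)>0}\frac{r(a,\theta)}{s(a,\theta)},\qquad
k_-=\min_{s(a,\theta)<0}\frac{r(a,\theta)}{|s(a,\theta)|}.
\]
Hence $\eta_n$ is of exact order $\sqrt n$. For given $u_R$, and for $u_S$ outside finitely many hyperplanes, implementability implies strict implementability, so that $\eta_n\sim k_+\zeta\nu\sqrt n$.
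\end{proposition}

In a finite game, then, $n$ and $\sqrt n$ are the only possible orders of growth.

Consider the binary game of \citet[Section 4.1]{kk}. States and actions are $0$ and $1$, the Receiver earns $1$ for matching the state, $u_S=a$, and state $0$ has probability $\alpha$. With one issue, they find that the smallest loss on the Pareto frontier is $\alpha(1-\alpha)/(2-\alpha)$. Here $k_+=k_-=1$, and \eqref{eq:sandwich} forces $T(\theta)=\theta$ up to a constant. Therefore
\[
\eta_n\sim\zeta_1\sqrt{\alpha(1-\alpha)\,n}.
\]

\subsection{Smooth and Quadratic Preferences}

Call the issue \emph{smooth} if the following hold. The set $A$ is a convex subset of a Euclidean space and contains every $a^*(\theta)$ in its interior. The derivatives $\nabla_au_S$ and $\nabla_a^2u_R$ exist and are continuous on $A\times\Theta$. The matrix $H(\theta)=-\nabla_a^2u_R(a^*(\theta),\theta)$ is positive definite in every state, and $D(\theta)=\nabla_au_S(a^*(\theta),\theta)$ is not identically zero.

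\begin{proposition}\label{prop:smooth}
A smooth issue is regular of order $2$ with $k_+=k_-=1/Q$, where $Q=2\,\E[D^\top H^{-1}D]$. If $a^*$ is strictly implementable, then $\eta_n\to\zeta_2^2\nu^2/Q$.
\end{proposition}

For quadratic preferences on an interval, this leaves no case open.

\begin{proposition}\label{prop:quadratic}
Let $\Theta=[0,1]$ lie in the interior of the interval $A$. Let $u_R=-(a-\theta)^2$ and $u_S=-(a-\theta-b(\theta))^2$, where $b$ is continuous and not identically zero. If $\theta+b(\theta)$ is nondecreasing, then
\[
\lim_{n\to\infty}\eta_n=\zeta_2^2\,\frac{\Var B(\theta)}{\E\,b(\theta)^2},
\qquad\text{where } B(\theta)=\int_0^\theta b(t)\,dt .
\]
Otherwise $\eta_n$ is of exact order $n$.
\end{proposition}

With a constant bias the limit is $\zeta_2^2V$, where $V=\Var\theta$. For one issue and a uniform prior, \citet[Proposition 3]{kk} find that a larger bias strictly harms the Receiver. On a long agenda this effect disappears.

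The shape of the bias still matters. The ratio $\Var B/\E b^2$ does not change when $b$ is rescaled, and a small multiple of any continuously differentiable $b$ makes $\theta+b(\theta)$ increasing. So the supremum of the limit over biases is $\zeta_2^2$ times the Poincar\'e constant of the prior, that is, the least $P$ with $\Var B\le P\,\E(B')^2$ for all continuously differentiable $B$.

For the uniform prior this constant is $1/\pi^2$. It is attained by $b(\theta)=b_0\sin(\pi\theta)$ with $0<b_0\le1/\pi$, which gives a limit of about $0.0224$. The constant bias $2b_0$ is larger in every state, but it gives only $\zeta_2^2/12\approx0.0185$. For large $n$, the Receiver's best WRP payoff is strictly higher with the more biased Sender.

\subsection{Other Loss Functions}

\begin{proposition}\label{prop:power}
Let $\Theta=[0,1]$ lie in the interior of the interval $A$, and let $V=\Var\theta$. Let $u_R=-|a-\theta|^p$ with $p>1$. Let $u_S=\psi(a-\theta)$, where $\psi$ is continuously differentiable, either linear or strictly concave, and $\psi'(0)>0$. Then
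\[
\eta_n\sim\zeta_p^p\,V^{p/2}\,n^{1-p/2}.
\]
\end{proposition}

The case $\psi(t)=-|t-b|^p$ with $b>0$ is a Crawford--Sobel model. A linear $\psi$ describes a risk neutral Sender who always wants a higher action. The two give the same asymptotic loss.

As $p$ varies, every exponent below $1/2$ occurs. For $p=4$ the total loss is of order $1/n$. Under the assumptions of \citet{kk}, therefore, $\eta$ cannot be bounded below by any positive nondecreasing function of the Sender's gain from lying and the value of her information. Both grow with $n$ in this example, while $\eta_n$ tends to zero.

\section{Discussion}\label{sec:discussion}

\subsection{Relationship to Commitment}

Suppose that the Receiver meets the Sender only once but can commit to a rule. By the revelation principle, his smallest loss $\chi_n$ is the infimum of $\E R_\rho$ over rules with $U_\rho=Y_\rho$ almost surely. The method behind Theorem \ref{thm:main} also bounds this loss.

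\begin{proposition}\label{prop:commitment}
If the issue is smooth and $a^*$ is strictly implementable, then $\liminf\chi_n\ge\nu^2/Q$. Hence $\limsup\eta_n/\chi_n\le\zeta_2^2\approx0.2215$.
\end{proposition}

In all such games, a patient renegotiation-proof relationship with a long agenda can remove more than three quarters of the loss left by the best one-shot mechanism.

\subsection{Observability of Strategies}

The proof that $\eta_n\ge\hat\eta_n$ uses only that each period is followed by some continuation equilibrium. Our lower bounds therefore remain valid if the players observe just the realized states, messages, and actions at the end of each period. The equilibria behind the upper bounds do use the observability of stage game strategies, and we do not claim them under weaker monitoring. The discount factor they require may depend on $n$.

\subsection{Correlated Issues}

With quadratic preferences, an explicit lower bound is available without independence and for every $n$.

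\begin{proposition}\label{prop:correlated}
Let $\Theta\subseteq A\subseteq\R^n$ be compact, $u_R=-|a-\theta|^2$, and $u_S=-|a-\theta-b|^2$ for a vector $b\ne0$. Suppose that the prior has a density and that $\Var F\le P\,\E|\nabla F|^2$ for all Lipschitz $F:\R^n\to\R$. Let $w=\min_c\E\big|\,b\cdot\theta/|b|-c\,\big|$. Then, for every $\delta$, the Receiver's loss in every WRP equilibrium is at least
\[
\Big(\min\Big\{\frac{w}{12},\ \frac{|b|\,w^2}{40P}\Big\}\Big)^2 .
\]
\end{proposition}

For a log-concave prior with covariance matrix $VI$, the number $w$ is at least a universal multiple of $\sqrt V$. For $n\ge2$, \citet{klartag} allows $P$ to be a universal multiple of $V\log n$. With a fixed nonzero bias on each issue, $|b|$ grows like $\sqrt n$. So for large $n$ the loss is again at least a universal fraction of $V$. The dimension-free bound on $P$ in the recent preprint of \citet{kls} would give a universal fraction of $\min\{V,|b|^2\}$ for all $n$ and $b$.

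\section{Conclusion}\label{sec:conclusion}

The bound of \citet{kk} can be strengthened to a fixed loss per issue exactly when transfers could not implement the Receiver's optimal decisions. Otherwise, in regular games with strict transfers, the asymptotic loss is determined by the least variance of those transfers and by the cost of small favors and fines.

We have not found the constant in case (i) of Theorem \ref{thm:dichotomy}. When transfer schemes exist but none is strict, we have only the lower bound of Theorem \ref{thm:main} and the upper bound $O(\sqrt n)$. We also leave open how patient the players must be as the agenda grows.

\appendix

\section{Proofs}

We often use the following consequence of compactness. If $\varphi_1$ and $\varphi_2\ge0$ are continuous on a compact space, and $\varphi_1=0$ wherever $\varphi_2=0$, then for every $\epsilon>0$ there is a $C_\epsilon>0$ with
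\begin{equation}\label{eq:compact}
|\varphi_1|\le\epsilon+C_\epsilon\varphi_2 .
\end{equation}
We also use two standard inequalities for independent variables \citep[see][]{blm}. By Hoeffding's inequality, a sum of $n$ terms, each at most $\beta$ in absolute value, exceeds its mean by $\lambda$ with probability at most $\exp(-\lambda^2/(2n\beta^2))$. By the Efron--Stein inequality, a function that changes by at most $\beta$ when one of its $n$ arguments changes has variance at most $n\beta^2$.

\subsection{Proof of Lemma \ref{lem:reduction}}

Both parts follow the method of \citet{fm}. We describe payoffs by pairs of favor and loss.

\emph{Necessity.} Take a WRP equilibrium with pair $(x,e)$. Let $\underline x\le x$ and $\underline e\le e$ be the infima of the favor and the loss over its continuation equilibria. Fix $\epsilon>0$. Choose one continuation with favor at most $\underline x+\epsilon$ and one with loss at most $\underline e+\epsilon$. One of the two satisfies both bounds, since otherwise the second would be strictly better than the first for both players.

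Let $(\sigma,\rho')$ be the first period profile of that continuation, and let $\rho=\rho'\circ\sigma$. Each lottery offered by $\rho$ is a mixture of lotteries offered by $\rho'$, so $U_\rho\le U_{\rho'}$. The decomposition of the Receiver's payoff and the Sender's incentive constraint give
\[
\underline e+\epsilon\ge(1-\delta)\E R_\rho+\delta\underline e,
\qquad
\underline x+\epsilon\ge(1-\delta)\E U_\rho+\delta\underline x .
\]
Thus $\E R_\rho\le e+\epsilon/(1-\delta)$ and $\E U_\rho\le x+\epsilon/(1-\delta)$. Feasibility gives $nK(x_+/n)\le e$. Letting $\epsilon\to0$ and using the continuity of $K$, we get $\hat\eta_n\le e$.

\emph{Sufficiency.} We first construct a punishment for the Receiver on one issue. The Sender tells the truth with probability $1-\epsilon$ and otherwise reports an independent draw from $\mu_0$. The Receiver uses a rule that gives favor $\bar t$ under truth-telling. For a small fixed $\epsilon>0$, the resulting favor $s_0$ is positive. Any reply to this Sender strategy has loss at least $r_0=\epsilon\min_a\E\,r(a,\theta)$, which is positive because $a^*$ is not constant.

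Play this profile independently on all issues. The favor is $ns_0$. Given $m_i$, the other reports say nothing about $\theta_i$, so every reply has loss at least $nr_0$. Write $e^R\ge nr_0$ for the loss when the Receiver conforms, and put $c_0=\min\{K(s_0),r_0\}$.

Let $\hat\eta_n<e<c_0n$, and define $x\in(0,ns_0)$ by $nK(x/n)=e$. There is a rule $\rho$ with $\E R_\rho<e$ and $\E U_\rho<x$. The Sender's punishment is truth-telling together with $\rho$. Choose $\lambda\in(0,1)$ so small that
\[
\E U_\rho<\lambda\E Y_\rho+(1-\lambda)x<x,
\qquad
e<\lambda e^R+(1-\lambda)e<nr_0 .
\]
In the normal phase the players use an efficient profile with pair $(x,e)$. An observed change in $\sigma$ counts as a deviation by the Sender. Any other observed change counts as a deviation by the Receiver. In every phase, a deviation starts $L(\delta)$ periods of the deviator's punishment, followed by the normal phase. We choose $L(\delta)$ so that $1-\delta^{L(\delta)}\to\lambda$ as $\delta\to1$.

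The Sender's lowest continuation favor $\underline x$ occurs at the start of her punishment. As $\delta\to1$, it converges to a number strictly between $\E U_\rho$ and $x$. Let $\delta$ be close to one. A deviation during her punishment yields at most $(1-\delta)\E U_\rho+\delta\underline x<\underline x$. At any other history, conforming yields at least $x$ and deviating yields at most $(1-\delta)n\bar t+\delta\underline x<x$. The argument for the Receiver is symmetric, so the profile is subgame perfect.

All continuation pairs lie on two segments that start at $(x,e)$. Along one of them both favor and loss fall, and along the other both rise. No continuation is better than another for both players, so the equilibrium is WRP. \qed

\subsection{Lies and Transfers}

A \emph{lie} is a bounded measurable function $q\ge0$ on $\Theta^2$. Define
\begin{align*}
G(q)&=\iint q(\theta,m)g(\theta,m)\,\mu_0(d\theta)\mu_0(dm),\\
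f_q(m)&=\int\big(q(\theta,m)-q(m,\theta)\big)\,\mu_0(d\theta).
\end{align*}
The function $f_q$ is bounded and has mean zero.

Let $\lambda\ge0$ with $\lambda\sup q\le1$. To \emph{use $q$ with intensity $\lambda$} means that, in state $\theta$, the Sender reports according to the measure $\lambda q(\theta,m)\mu_0(dm)$ and tells the truth with the remaining probability. Her report then has distribution $(1+\lambda f_q)\mu_0$, and $\E g(\theta,m)=\lambda G(q)$. We write $\|\cdot\|$ for the norm of $L^2(\mu_0)$.

\begin{lemma}\label{lem:duality}
If $a^*$ is implementable, then $\nu=\sup\{G(q):\|f_q\|=1\}>0$.
\end{lemma}

\begin{proof}
Integrating \eqref{eq:transfer} against $q$ gives $G(q)\le\E[Tf_q]\le\sd(T)\|f_q\|$. Hence $G(q)\le\nu\|f_q\|$ for every lie. The indicator of $\{g>0\}$ is a lie with $G(q)>0$, so $\nu>0$.

Let $0<\gamma<\nu$. It suffices to find a lie with $G(q)>\gamma\|f_q\|$. Such a lie has $f_q\ne0$ by the previous paragraph, so it can be rescaled.

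Suppose that there is none. Closed balls in $L^2(\mu_0)$ are weakly compact, so the minimax theorem gives
\[
\max_{\|T\|\le\gamma}\ \inf_q\big(\E[Tf_q]-G(q)\big)
=\inf_q\big(\gamma\|f_q\|-G(q)\big)=0 .
\]
A maximizer $T$ therefore satisfies \eqref{eq:transfer} for almost every pair $(\theta,m)$.

Let $T_\epsilon(\theta)$ be the $\mu_0$-average of $T$ over the ball of radius $\epsilon$ around $\theta$. This is defined because $\mu_0$ has full support. Averaging \eqref{eq:transfer} over two balls gives, for \emph{every} $\theta$ and $m$,
\[
T_{\epsilon'}(m)-T_\epsilon(\theta)\ge g(\theta,m)-o(1)\qquad\text{as }\epsilon,\epsilon'\to0 .
\]
The case $m=\theta$ shows that $T_\epsilon(\theta)$ has a finite limit $\tilde T(\theta)$. The general case shows that $\tilde T$ is a transfer scheme. For almost every $\theta$, \eqref{eq:sandwich} holds for almost every $m$, and averaging over $m$ near $\theta$ gives $\tilde T(\theta)=T(\theta)$. Thus $\nu\le\|T\|\le\gamma$, a contradiction.
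\end{proof}

\subsection{Proof of Theorem \ref{thm:dichotomy}}

(i) Repeating a babbling equilibrium is WRP, so $\eta_n\le n\max r$.

By Rochet's theorem there is a cycle of states with $\sum_jg(\theta^j,\theta^{j+1})>0$. Take small balls $B_j$ around the $\theta^j$, and let $q\le1$ be a positive multiple of
\[
\sum_j\frac{\mathbf 1_{B_j\times B_{j+1}}}{\mu_0(B_j)\,\mu_0(B_{j+1})}.
\]
Then $f_q=0$, and $G=G(q)$ is positive if the balls are small enough. By \eqref{eq:compact} there is a $C_1>0$ with
\[
s(a,\theta)\ge g(\theta,m)-G/3-C_1r(a,m)\qquad\text{for all }a,\theta,m .
\]
Let the Sender use $q$ with intensity one, independently on all issues. Her message has distribution $\mu_0^n$. So every rule satisfies $\E U_\rho\ge2nG/3-C_1\E R_\rho$. Either $\E R_\rho\ge nG/(3C_1)$ or $\E U_\rho\ge nG/3$. By Lemma \ref{lem:reduction},
\[
\eta_n\ge n\min\{G/(3C_1),\,K(G/3)\}.
\]

(ii) Take a transfer scheme $T$ with mean zero, and write $S(\bfm)=\sum_iT(m_i)$. By Assumption \ref{ass:conflict}, $T$ is not constant, so $T(\theta^0)<0$ for some state $\theta^0$.

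Given $\bfm$, replace the coordinates with $T(m_i)>0$ by $\theta^0$, in order, for as long as the sum is positive. Call the result $\hat\bfm$. At most $1+S(\bfm)_+/|T(\theta^0)|$ coordinates are replaced. Let $\rho_i(\bfm)=a^*(\hat m_i)$. Since $\E S(\bt)_+\le\sd(T)\sqrt n$, we have $\E R_\rho=O(\sqrt n)$. By \eqref{eq:transfer},
\[
\sum_ig(\theta_i,\hat m_i)\le S(\hat\bfm)-S(\bt)\le-S(\bt),
\]
so $\E U_\rho\le0$. Thus $\hat\eta_n=O(\sqrt n)$, and Lemma \ref{lem:reduction} gives $\eta_n=\hat\eta_n$ for large $n$. Enlarging $C$ covers the remaining $n$. \qed

\subsection{Proof of Theorem \ref{thm:main}: The Lower Bound}

Let $k(y)=k_+y_+^p+k_-y_-^p$, a convex function. The next lemma extracts a one-dimensional Gaussian problem from an arbitrary sequence of punishments.

\begin{lemma}\label{lem:limit}
Let the issue be regular of order $p$. Let $q$ be a lie with $\|f_q\|=1$, and put $\gamma=G(q)$. Suppose that rules $\rho_n$, defined for infinitely many $n$, satisfy
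\[
\limsup n^{p/2-1}\E R_{\rho_n}\le e<\infty,
\qquad
\limsup n^{-1/2}\E U_{\rho_n}\le x<\infty .
\]
Then there are Borel functions $u,y:\R\to\R$, integrable under the standard normal distribution, such that
\begin{enumerate}
\item[(a)] $\E u(Z)\le x$;
\item[(b)] $\E k(y(Z))\le e$;
\item[(c)] for every $t\ge0$, we have $u(z)\ge\gamma t+y(z+t)$ for almost every $z$.
\end{enumerate}
If $U_{\rho_n}=Y_{\rho_n}$ almost surely for all $n$, then we may take $u=y$.
\end{lemma}

\begin{proof}
Write $R_n,Y_n,U_n$ for the functions associated with $\rho_n$, and let $f=f_q$. Define
\[
Z_n(\bt)=n^{-1/2}\sum_if(\theta_i),\qquad
W_n(\bt)=\sum_ir(\rho_{n,i}(\bt),\theta_i)^{1/p}.
\]
A function written without an argument is evaluated at $\bt\sim\mu_0^n$. By the central limit theorem, $Z_n$ converges in distribution to $Z$. We write $N$ for the law of $Z$, and $N(h)=\E h(Z)$.

\emph{Step 1: limits and (a).} By concavity, $\E W_n\le n(\E R_n/n)^{1/p}=O(\sqrt n)$. By (R2), $\E|Y_n|=O(\sqrt n)$. Since $U_n\ge Y_n$, the sequence $\E U_n/\sqrt n$ is bounded below as well as above. Changing one state changes $U_n$ by at most $2\max|s|$, so $\Var U_n=O(n)$. Hence $\E U_n^2\le C_2^2n$ for some $C_2$.

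For continuous $h:\R\to\R$ with compact support, put
\begin{gather*}
\Lambda_n^U(h)=n^{-1/2}\E[h(Z_n)U_n],\qquad
\Lambda_n^Y(h)=n^{-1/2}\E[h(Z_n)Y_n],\\
\Lambda_n^R(h)=n^{p/2-1}\E[h(Z_n)R_n].
\end{gather*}
These are signed measures on $\R$ with uniformly bounded total variation. Along a subsequence they converge, on every such $h$, to finite signed measures $\Lambda^U$, $\Lambda^Y$, and $\Lambda^R\ge0$. Let $u$, $y$, and $\varrho$ be the densities with respect to $N$ of their absolutely continuous parts. We have $\E\varrho(Z)\le\Lambda^R(\R)\le e$. The last claim of the lemma is immediate from these definitions.

By the Cauchy--Schwarz inequality, $|\Lambda^U(h)|\le C_2N(h^2)^{1/2}$. So $\Lambda^U$ has no singular part. The same inequality gives
\[
\Lambda_n^U(h)\le n^{-1/2}\E U_n+C_2\big(\E(1-h(Z_n))^2\big)^{1/2}.
\]
Letting $n\to\infty$ and then $h\uparrow1$ proves (a).

\emph{Step 2: proof of (b).} Fix $h\ge0$, not identically zero, and let $h_n=\E h(Z_n)$. Then $h_n\to N(h)>0$. Draw $\bt$ with density $h(Z_n)/h_n$ relative to $\mu_0^n$, draw an index $i$ uniformly, and draw $a$ from $\rho_{n,i}(\bt)$. Let $\xi_n$ be the distribution of $(a,\theta_i)$. Then
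\[
\int r\,d\xi_n=\frac{\Lambda_n^R(h)}{n^{p/2}h_n},\qquad
\int s\,d\xi_n=\frac{\Lambda_n^Y(h)}{n^{1/2}h_n},\qquad
\int|s|\,d\xi_n=O(n^{-1/2}).
\]
The last estimate follows from (R2) and $\E W_n=O(\sqrt n)$.

The marginal of $\xi_n$ on $\Theta$ has density $d_n(\theta)=\E[h(Z_n)\mid\theta_1=\theta]/h_n$ relative to $\mu_0$. One coordinate moves $Z_n$ by $O(n^{-1/2})$, and $h$ is uniformly continuous. So $d_n\to1$ uniformly.

The measure $\xi_n/d_n$ has marginal $\mu_0$ and is therefore admissible in the definition of $K$. Its loss is $n^{-p/2}(\Lambda^R(h)/N(h)+o(1))$, and its favor is $n^{-1/2}(\Lambda^Y(h)/N(h)+o(1))$. By (R1),
\[
\Lambda^R(h)/N(h)\ge k\big(\Lambda^Y(h)/N(h)\big).
\]
For any affine function $v\mapsto\beta_0+\beta_1v$ below $k$, it follows that $\Lambda^R-\beta_0N-\beta_1\Lambda^Y$ is a nonnegative measure. So is its absolutely continuous part, which means that $\varrho\ge\beta_0+\beta_1y$ almost everywhere. Since $k$ is the supremum of countably many affine functions, $\varrho\ge k(y)$ almost everywhere. This proves (b).

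\emph{Step 3: proof of (c).} Fix $t\ge0$ and $h\ge0$. For large $n$, let the Sender use $q$ with intensity $t/\sqrt n$, independently on all issues. Her message $\bfm$ has density
\[
L_n(\bfm)=\prod_i\big(1+tf(m_i)/\sqrt n\big)\le\exp(tZ_n(\bfm))
\]
relative to $\mu_0^n$. Each report differs from the state with probability $O(n^{-1/2})$. The variables $Z_n(\bfm)-Z_n(\bt)$ and $n^{-1/2}\sum_ig(\theta_i,m_i)$ therefore have variances $O(n^{-1/2})$. Their means are $t$ and $\gamma t$, respectively.

By (R3),
\begin{equation}\label{eq:lie}
U_n(\bt)\ge\sum_ig(\theta_i,m_i)+Y_n(\bfm)
-(\max\omega)\sum_{i:\,\theta_i\ne m_i}r(\rho_{n,i}(\bfm),m_i)^{1/p}.
\end{equation}
Multiply \eqref{eq:lie} by $n^{-1/2}h(Z_n(\bfm)-t)$ and take expectations. We find the limits of the four terms in turn.

The difference $h(Z_n(\bfm)-t)-h(Z_n(\bt))$ tends to zero in $L^2$, and $U_n/\sqrt n$ is bounded in $L^2$. So the left side tends to $\Lambda^U(h)$. The first term on the right tends to $\gamma tN(h)$.

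The second term equals $n^{-1/2}\E[h(Z_n-t)L_nY_n]$. We have, uniformly,
\[
\log L_n=tZ_n-\frac{t^2}{2n}\sum_if(\theta_i)^2+O(n^{-1/2}).
\]
By Hoeffding's inequality, $|n^{-1}\sum_if(\theta_i)^2-1|\le n^{-1/4}$ outside an event of probability $O(\exp(-c\sqrt n))$, for some $c>0$. Let $h^t(z)=h(z-t)\exp(tz-t^2/2)$. Then $h(Z_n-t)L_n-h^t(Z_n)$ is uniformly $o(1)$ outside this event and uniformly bounded on it. Since $\E|Y_n|=O(\sqrt n)$ and $|Y_n|=O(n)$, the second term tends to $\Lambda^Y(h^t)$.

For the last term, Bayes' rule bounds the probability of $\theta_i\ne m_i$ given $\bfm$ by
\[
\frac{t\,n^{-1/2}\sup q}{1+t\,n^{-1/2}f(m_i)}=O(n^{-1/2}).
\]
The term is thus at most $O(n^{-1})\,\E[h(Z_n-t)L_nW_n]$ in absolute value. This tends to zero, because $h(Z_n-t)L_n$ is uniformly bounded and $\E W_n=O(\sqrt n)$.

We have shown that $\Lambda^U(h)-\gamma tN(h)-\Lambda^Y(h^t)\ge0$ for all $h\ge0$. The left side defines a locally finite nonnegative measure. The standard normal density satisfies $\phi(z)\exp(tz-t^2/2)=\phi(z-t)$, and a translate of a singular measure is singular. So the absolutely continuous part of this measure has density $u(z)-\gamma t-y(z+t)$ with respect to $N$. This proves (c).
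\end{proof}

\begin{proof}[Proof of the lower bound]
The function $z\mapsto k_+z^p-k_-\E(Z-z)_+^p$ is continuous and strictly increasing on $[0,\infty)$. It is negative at zero and unbounded above, so $\zeta$ is well defined. Lemma \ref{lem:duality} gives $\nu>0$.

Let $e=\liminf n^{p/2-1}\hat\eta_n$. By Lemma \ref{lem:reduction} it suffices to bound $e$, which we may assume to be finite. Put $x=(e/k_+)^{1/p}$. Along a subsequence there are rules $\rho_n$ with
\[
\limsup n^{p/2-1}\E R_{\rho_n}\le e,\qquad
\limsup n^{p/2}K\big((\E U_{\rho_n})_+/n\big)\le e .
\]
The second bound forces $(\E U_{\rho_n})_+/n\to0$. By (R1) it then gives $\limsup n^{-1/2}\E U_{\rho_n}\le x$. Apply Lemma \ref{lem:limit} with any lie such that $\|f_q\|=1$ and $\gamma=G(q)>0$.

Put $\tilde u(z)=u(z)+\gamma z$ and $\tilde y(z)=y(z)+\gamma z$. By (c) with $t=0$, we have $\tilde y\le\tilde u$ almost everywhere. By (c) and Fubini's theorem, $\tilde y(z')\le\tilde u(z)$ for almost every pair $z<z'$. Hence, for every $c\in\R$,
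\[
\E[\tilde y(Z)\mid Z>c]\le\min\big\{\E[\tilde u(Z)\mid Z>c],\ \E[\tilde u(Z)\mid Z\le c]\big\}\le\E\tilde u(Z)\le x .
\]
Since $y_-\ge-y$, it follows that
\begin{equation}\label{eq:tail}
\E\big[y(Z)_-\mathbf 1_{Z>c}\big]\ge\E\big[(\gamma Z-x)\mathbf 1_{Z>c}\big].
\end{equation}

We claim that $\E\,y(Z)_-^p\ge\E(\gamma Z-x)_+^p$. For $p=1$, take $c=x/\gamma$ in \eqref{eq:tail}. For $p>1$, integrate \eqref{eq:tail} over $c$ against the measure with distribution function $(\gamma c-x)_+^{p-1}$. This gives
\[
\E\big[y(Z)_-(\gamma Z-x)_+^{p-1}\big]\ge\E(\gamma Z-x)_+^p,
\]
and the claim follows from H\"older's inequality.

By (b), $k_+x^p=e\ge k_-\E(\gamma Z-x)_+^p$. Dividing by $\gamma^p$ shows that $x/\gamma\ge\zeta$. Thus $e\ge k_+(\zeta\gamma)^p$. By Lemma \ref{lem:duality}, $\gamma$ can be taken arbitrarily close to $\nu$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: The Upper Bound}

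We first show that a small fine can be collected at nearly minimal cost while keeping the loss small in every state.

\begin{lemma}\label{lem:fines}
Let the issue be regular of order $p$, and let $0<\epsilon<1$. There is an $M>0$ such that, for every small $t>0$, some one-issue rule $\kappa_t$ satisfies
\[
\E\,s(\kappa_t(\theta),\theta)\le-t,\qquad
\E\,r(\kappa_t(\theta),\theta)\le(1+\epsilon)k_-t^p,\qquad
\sup_\theta r(\kappa_t(\theta),\theta)\le(Mt)^p .
\]
\end{lemma}

\begin{proof}
If $p=1$, fix $t_0>0$ with $K(-t_0)\le(1+\epsilon)k_-t_0$. Use a rule attaining $K(-t_0)$ with probability $t/t_0$, and use $a^*$ otherwise.

If $p>1$, fix $\beta>1$ with $\beta^p<1+\epsilon$, and take a rule attaining $K(-\beta t)$. For small $t$, its loss $\hat r(\theta)$ has mean at most $(1+\epsilon)k_-t^p$. Replace the rule by $a^*$ in the states where $\hat r>(Mt)^p$. This does not raise the loss. By (R2), it changes the expected favor by at most
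\[
C_0\E\big[\hat r^{1/p}\mathbf 1_{\hat r>(Mt)^p}\big]\le C_0(Mt)^{1-p}\E\hat r\le2C_0k_-M^{1-p}t .
\]
For large $M$ this is at most $(\beta-1)t$.
\end{proof}

\begin{proof}[Proof of the upper bound]
A convex combination of transfer schemes is strict if it puts positive weight on a strict scheme. So $\nu$ is also the infimum of $\sd T$ over strict schemes. Fix a strict $T$ with mean zero. Put $\gamma=\sd T$, $x=\zeta\gamma$, and $S(\bfm)=\sum_iT(m_i)$.

Fix $\epsilon\in(0,1)$, take $M$ and $\kappa_t$ from Lemma \ref{lem:fines}, and let $\kappa_0=a^*$. The slack $\Gamma(\theta,m)=T(m)-T(\theta)-g(\theta,m)$ is continuous and nonnegative. By strictness, $\omega=0$ wherever $\Gamma=0$. So \eqref{eq:compact} gives a $C_3$ with
\begin{equation}\label{eq:slack}
\omega\le\frac{\epsilon}{4M}+C_3\Gamma .
\end{equation}

\emph{The punishment.} Let $n$ be large. Put $J(\bfm)=\lceil(S(\bfm)-x\sqrt n)_+\rceil$ and $t_j=(1+\epsilon)j/n$. Call $\bfm$ \emph{typical} if $J(\bfm)\le n^{2/3}$ and, for every integer $0\le j\le n^{2/3}$,
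\begin{align}
\sum_is(\kappa_{t_j}(m_i),m_i)&\le-(1+\epsilon/2)\,j,\label{eq:typ1}\\
\sum_ir(\kappa_{t_j}(m_i),m_i)&\le(1+2\epsilon)k_-nt_j^p .\label{eq:typ2}
\end{align}
Both conditions are trivial for $j=0$.

Let $j\ge1$ and $\bfm\sim\mu_0^n$. The terms in \eqref{eq:typ1} are at most $2C_0Mj/n$ in absolute value, and the right side exceeds the mean of the sum by at least $\epsilon j/2$. The terms in \eqref{eq:typ2} lie in $[0,(Mt_j)^p]$, and the corresponding margin is at least $\epsilon k_-nt_j^p$. By Hoeffding's inequality, each condition fails with probability at most $\exp(-cn)$, where $c>0$ does not depend on $j$ or $n$. Similarly, $J>n^{2/3}$ has probability at most $\exp(-cn^{1/3})$. So the probability that a truthful message is not typical vanishes faster than any power of $n$.

For typical $\bfm$, let $\rho_i(\bfm)=\kappa_{t_{J(\bfm)}}(m_i)$, independently across issues. Treat every other message as if it were one fixed typical message. The supremum that defines $U_\rho$ can then be taken over typical messages.

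\emph{The Sender's best reply.} Take any $\bt$ and any typical $\bfm$. Write $J=J(\bfm)$ and $\Gamma_i=\Gamma(\theta_i,m_i)$. By (R3), Lemma \ref{lem:fines}, and \eqref{eq:typ1},
\[
\sum_is(\rho_i(\bfm),\theta_i)\le S(\bfm)-S(\bt)-\sum_i\Gamma_i-(1+\epsilon/2)J+Mt_J\sum_i\omega(\theta_i,m_i).
\]
Since $t_J\le2J/n\le2n^{-1/3}$, inequality \eqref{eq:slack} bounds the last term by $\epsilon J/2+2MC_3n^{-1/3}\sum_i\Gamma_i$. For large $n$ the whole expression is therefore at most
\[
S(\bfm)-J-S(\bt)\le x\sqrt n-S(\bt).
\]
Hence $\E U_\rho\le x\sqrt n$, and (R1) gives $\limsup n^{p/2}K((\E U_\rho)_+/n)\le k_+x^p$.

\emph{The Receiver's loss.} By \eqref{eq:typ2},
\[
n^{p/2-1}\E R_\rho\le(1+2\epsilon)(1+\epsilon)^pk_-\,\E\big[(J(\bt)/\sqrt n)^p\big]+o(1).
\]
By the central limit theorem, with uniform integrability from Hoeffding's inequality, the expectation tends to $\E(\gamma Z-x)_+^p$. By \eqref{eq:zeta}, this equals $k_+x^p/k_-$.

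Letting $\epsilon\to0$ and then $\gamma\to\nu$, we obtain $\limsup n^{p/2-1}\hat\eta_n\le k_+(\zeta\nu)^p$. In particular, $\hat\eta_n<c_0n$ for large $n$. Lemma \ref{lem:reduction} now gives $\eta_n=\hat\eta_n$ and the efficient equilibria.
\end{proof}

\subsection{Proof of Proposition \ref{prop:finite}}

There are finitely many pairs $(a,m)$, and $r(a,m)>0$ unless $a=a^*(m)$. For $a=a^*(m)$, both $s(a,m)$ and the left side of (R3) vanish. So (R2) holds with $p=1$. So does (R3), if $\omega(\theta,m)$ is the largest ratio of its left side to $r(a,m)$ over $a\ne a^*(m)$.

By Assumption \ref{ass:conflict}, $g(\theta,m)>0$ for some pair, and then $g(m,\theta)<0$ by \eqref{eq:sandwich}. So both minima are taken over nonempty sets and are positive. Since $r\ge k_+s$ everywhere, $K(t)\ge k_+t$. For small $t>0$, equality is attained by playing the minimizing action with small probability in the minimizing state. The case $t<0$ is the same, which proves (R1). The order $\sqrt n$ follows from Theorems \ref{thm:dichotomy} and \ref{thm:main}.

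Consider a cycle of at least two distinct states. Because $a^*$ is one-to-one, the sum of $g$ along it is a nonzero linear function of $u_S$. Outside the finitely many hyperplanes on which one of these sums vanishes, implementability makes them all negative. They stay negative if a small positive constant is added to $g$ off the diagonal. Rochet's theorem, applied to the modified $g$, gives a strict scheme. \qed

\subsection{Proof of Proposition \ref{prop:smooth}}

Write $v=a-a^*(\theta)$. As $v\to0$, uniformly in $\theta$,
\[
s=D^\top v+o(|v|),\qquad r=\tfrac12v^\top Hv+o(|v|^2).
\]
With compactness and Assumption \ref{ass:unique}, this gives $r\ge c|v|^2$ everywhere, for some $c>0$. The mean value theorem then gives (R2). It also gives (R3), with
\[
\omega(\theta,m)=c^{-1/2}\max_a|\nabla_au_S(a,\theta)-\nabla_au_S(a,m)|.
\]

The Cauchy--Schwarz inequality, and the fact that $r$ is bounded away from zero when $v$ is, show that for each $\epsilon>0$ there is a $C_\epsilon$ with
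\[
|s|\le\big(\sqrt{2D^\top H^{-1}D}+\epsilon\big)\sqrt r+C_\epsilon r .
\]
Taking expectations gives $|t|\le(\sqrt Q+\epsilon)\sqrt{K(t)}+C_\epsilon K(t)$. Thus $\liminf_{t\to0}K(t)/t^2\ge1/Q$.

Conversely, the rule $a^*+\lambda H^{-1}D$ is feasible for small $|\lambda|$. Its favor is continuous in $\lambda$ and equals $\lambda Q/2+o(\lambda)$. Its loss is $\lambda^2Q/4+o(\lambda^2)$. This proves (R1), and Theorem \ref{thm:main} applies. \qed

\subsection{Proof of Proposition \ref{prop:quadratic}}

Here $a^*(\theta)=\theta$ and $g(\theta,m)=2b(\theta)(m-\theta)-(m-\theta)^2$. Assumption \ref{ass:conflict} holds because $b$ is nonzero at some interior state. By \eqref{eq:sandwich}, any transfer scheme has derivative $2b$, so it equals $2B$ up to a constant.

Write $I(\theta)=\theta+b(\theta)$. The slack of $2B$ in \eqref{eq:transfer} is
\[
\Gamma(\theta,m)=2\int_\theta^m\big(I(t)-I(\theta)\big)\,dt .
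\]
We have $\Gamma(\theta,m)+\Gamma(m,\theta)=2(m-\theta)(I(m)-I(\theta))$. If $I$ is not nondecreasing, there is thus no transfer scheme, and Theorem \ref{thm:dichotomy}(i) applies.

If $I$ is nondecreasing, then $\Gamma\ge0$, with equality only if $I(\theta)=I(m)$. In that case the Sender has the same preferences in the two states, so the scheme is strict. The issue is smooth with $D=2b$ and $H=2$. Proposition \ref{prop:smooth} applies with $Q=4\E b^2$ and $\nu^2=4\Var B$. \qed

\subsection{Proof of Proposition \ref{prop:power}}

Here $g(\theta,m)=\psi(m-\theta)-\psi(0)$, which is positive for small $m-\theta>0$. By \eqref{eq:sandwich}, any transfer scheme equals $\psi'(0)\theta$ up to a constant. By concavity, this function is a transfer scheme, so $\nu=\psi'(0)\sqrt V$. If $\psi$ is strictly concave, the slack is positive off the diagonal. If $\psi$ is linear, the Sender has the same preferences in all states. In both cases the scheme is strict.

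Since $r^{1/p}=|a-\theta|$, the mean value theorem gives (R2) and (R3), with $\omega(\theta,m)=\max_a|\psi'(a-\theta)-\psi'(a-m)|$. For each $\epsilon>0$ there is a $C_\epsilon$ with $|s|\le(\psi'(0)+\epsilon)r^{1/p}+C_\epsilon r$. By Jensen's inequality,
\[
|t|\le(\psi'(0)+\epsilon)K(t)^{1/p}+C_\epsilon K(t).
\]
The rule $a=\theta+\lambda$ has favor $\psi'(0)\lambda+o(\lambda)$ and loss $|\lambda|^p$. Since $p>1$, these two facts give (R1) with $k_+=k_-=\psi'(0)^{-p}$. Now apply Theorem \ref{thm:main}. \qed

\subsection{Proof of Proposition \ref{prop:commitment}}

We may assume that $e=\liminf\chi_n$ is finite. Along a subsequence, take rules with $U_{\rho_n}=Y_{\rho_n}$ almost surely and $\E R_{\rho_n}\to e$. By (R2), $\E U_{\rho_n}=O(\sqrt n)$. Apply Lemma \ref{lem:limit} with a lie such that $\gamma>0$.

By (b), $\E\,y(Z)^2\le Qe$. Since $u=y$, part (c) gives $y(z')+\gamma z'\le y(z)+\gamma z$ for almost every pair $z<z'$. So $y(Z)+\gamma Z$ has nonpositive covariance with $Z$, that is, $\E[Zy(Z)]\le-\gamma$. The Cauchy--Schwarz inequality gives $Qe\ge\gamma^2$. Let $\gamma\to\nu$, using Lemma \ref{lem:duality}. The second claim follows from Proposition \ref{prop:smooth}. \qed

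\subsection{Proof of Proposition \ref{prop:correlated}}

Treat the whole game as one issue, and take $d>0$ such that $d^2$ exceeds the loss in some WRP equilibrium. It suffices to show that $d\ge\min\{w/12,|b|w^2/(40P)\}$. Since $w^2\le\Var(b\cdot\theta/|b|)\le P$, we may assume that $d\le|b|$.

By the necessity part of Lemma \ref{lem:reduction}, some rule has $\E R_\rho\le d^2$ and $K((\E U_\rho)_+)\le d^2$. Since $s\le2|b|\sqrt r$, the second bound gives $\E U_\rho\le2|b|d$. For $z\in\R^n$, define
\[
\ell(z)=\inf_m\Big(\int|a-z|^2\,\rho(m)(da)\Big)^{1/2}.
\]
This function is nonnegative and $1$-Lipschitz. Write $\ell_0=\ell(\theta)$ and $\ell_1=\ell(\theta+b)$. Then $\ell_0^2\le R_\rho$ and $U_\rho=|b|^2-\ell_1^2$.

Using $\ell_1\le|b|+\ell_0$ twice, we get $\ell_1^2\le|b|\ell_1+|b|\ell_0+\ell_0^2$. Taking expectations gives
\[
|b|^2-2|b|d\le|b|\,\E\ell_1+2|b|d .
\]
So $\E\ell_1\ge|b|-4d$, and the nonnegative variable $X=|b|+\ell_0-\ell_1$ has mean at most $5d$.

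Let $F(\theta)=\int_0^1\ell(\theta+tb)\,dt$ and $\hat b=b/|b|$. For $t\in[0,1]$, the Lipschitz property gives
\[
\ell_0+t|b|-X\le\ell(\theta+tb)\le\ell_0+t|b| .
\]
Hence $\E\big|F-|b|/2\big|\le\E\ell_0+\E X\le6d$. Almost everywhere, $|\nabla F|\le1$ and $b\cdot\nabla F=\ell_1-\ell_0$. It follows that $|\nabla F-\hat b|^2\le2X/|b|$.

The assumed inequality, applied to $F-\hat b\cdot\theta$, bounds the variance of this function by $10Pd/|b|$. By the triangle inequality,
\[
w\le6d+\sqrt{10Pd/|b|}.
\]
One of the two terms on the right is at least $w/2$, which gives the claim. \qed

\end{document}
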